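\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Lp}{\mathcal L^p}

\title{An Elementary Proof of Existence and Uniqueness of\\
Bayesian Nash Equilibrium under a Contraction Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Xu~\cite{SuXu} study Bayesian games with compact convex type and action spaces, in which utilities are continuous and strongly concave in the player's own action, and marginal utilities are Lipschitz in the rivals' actions. They prove that if the matrix of cross effects has weighted norm less than one, then the optimal response operator is a contraction in the weighted supremum and $\Lp$ norms, the equilibrium is unique, and it is continuous when beliefs are setwise continuous. We give a short, self-contained proof of the whole theorem which works with values of the expected utility and never differentiates it. It needs no variational inequality, no measurable maximum theorem and no Berge theorem. The same proof removes the integrability assumption on marginal utilities and replaces setwise continuity of beliefs by weak continuity.
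\end{abstract}

\noindent\textbf{Keywords:} Bayesian Nash equilibrium, optimal response, contraction, elementary proof

\section{Introduction}

In a Bayesian game, as formulated by Harsanyi~\cite{Harsanyi}, each player observes a private type and chooses an action that maximizes its conditional expected utility. When types form a continuum, a Bayesian Nash equilibrium (BNE) is a fixed point in a space of functions. An existence proof must therefore control how an optimal response depends both on the rivals' strategies and on the player's own type.

One line of work obtains this control from order structure, as in Vives~\cite{Vives} and Athey~\cite{Athey}. Another relies on continuity and concavity. Meirowitz~\cite{Meirowitz} applies Schauder's theorem to equicontinuous optimal responses, and Guo et al.~\cite{Guo} derive the equicontinuity from growth conditions. Ui~\cite{Ui} obtains existence and uniqueness from a monotone variational inequality. Contraction arguments for Bayesian games appear in Mason and Valentinyi~\cite{Mason} and Mathevet~\cite{Mathevet}.

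More recently, Su and Xu~\cite[Theorem 4.1]{SuXu} give a contraction theorem whose hypotheses are stated on the utilities. Their proof, the only one of the full theorem known to us, differentiates under the integral and applies a stability theorem for strongly monotone variational inequalities. It draws measurability of the response from the measurable maximum theorem, and continuity from Berge's theorem combined with a joint continuity result from their earlier work. Tao and Xu~\cite[Lemma 5.3]{TaoXu} prove a related contraction estimate for risk-averse players, again through first-order conditions.

In this paper, we keep the contraction framework of Su and Xu and replace the analysis that supports it. The contributions are as follows.

\begin{itemize}
\item \textbf{A simpler proof.} We prove all three parts of \cite[Theorem 4.1]{SuXu}, with the same contraction modulus, from two observations. First, moving two optimal actions slightly towards each other cannot raise the sum of their expected utilities. This yields the Lipschitz estimate and uniqueness of the optimal action (Proposition~\ref{prop:rival}). Second, the optimal action lies in a closed set exactly when restricting the player to that set costs nothing. This reduces measurability and continuity together to the case of a polynomial utility (Proposition~\ref{prop:type}).

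\item \textbf{Weaker hypotheses.} Since no gradient is integrated, the domination condition \cite[Assumption 3.1(b)]{SuXu} is not needed. Continuity of the equilibrium requires only weakly continuous beliefs. Both relaxations are strict (Example~\ref{ex}).
\end{itemize}

The devices behind these observations are classical. The first is a finite-difference form of testing two variational inequalities with each other's solutions~\cite{LS}. Stability estimates by comparison of values are found in Bonnans and Shapiro~\cite[Section 4.4]{BS} and, in H\"older form for Bayesian games, in~\cite{Guo}. The second is a familiar step in measurable selection arguments. Passing continuity from the iterates to the fixed point is standard in dynamic programming~\cite[Chapter 3]{SL}. What we contribute is the short proof that results from combining them.

Section~\ref{se:model} sets up the game. Section~\ref{se:response} proves the two properties of the optimal response. Section~\ref{se:main} deduces the main theorem and then recovers its Lipschitz counterpart \cite[Theorem 4.2]{SuXu}. Section~\ref{se:end} concludes, and the Appendix states the classical approximation and fixed-point theorems that we use.

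We use the following notation. The Euclidean norm is $\|\cdot\|$, and measurable means Borel measurable. For a function $h$, $\|h\|_\infty$ is the supremum of $\|h(\cdot)\|$ over the whole domain, whereas $\|h\|_{\Lp(\mu)}$, $p\in[1,\infty]$, is the usual Lebesgue norm, which ignores $\mu$-null sets. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The subscript $-i$ refers to all players other than $i$.

\section{The Model}\label{se:model}

The model is that of~\cite{SuXu}. Player $i\in N:=\{1,\dots,n\}$ has a type space $\Theta_i$ and an action space $\A_i$, both non-empty compact convex subsets of Euclidean spaces. Its utility is $u_i:\A\times\Theta\to\R$, where $\A:=\prod_j\A_j$ and $\Theta:=\prod_j\Theta_j$. Types have a common prior $\eta$ with marginals $\eta_i$. The \emph{belief} $\eta_i(\cdot\mid\theta_i)$ is a conditional distribution of $\theta_{-i}$ under $\eta$, specified for every $\theta_i\in\Theta_i$.

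Let $\F$ be the set of profiles $f=(f_1,\dots,f_n)$ of measurable maps $f_i:\Theta_i\to\A_i$, and let $\C\subset\F$ consist of the continuous profiles. Player $i$'s expected utility is
\[
\phi_i(a_i,f_{-i},\theta_i):=\int_{\Theta_{-i}}u_i\big(a_i,f_{-i}(\theta_{-i}),\theta_i,\theta_{-i}\big)\,d\eta_i(\theta_{-i}\mid\theta_i).
\]

\begin{definition}[Bayesian Nash equilibrium]\rm
A profile $f\in\F$ is a \emph{BNE} if
\begin{equation}\label{eq:BNE}
f_i(\theta_i)\in\mathop{\arg\max}_{a_i\in\A_i}\phi_i(a_i,f_{-i},\theta_i)
\end{equation}
for every $i\in N$ and every $\theta_i\in\Theta_i$. It is an \emph{almost everywhere BNE} if, for every $i$, \eqref{eq:BNE} holds for $\eta_i$-almost every $\theta_i$.
\end{definition}

For a vector $w$ of positive weights, distances between profiles are measured by
\begin{equation}\label{eq:norms}
\|f\|_{\infty,w}:=\max_{i\in N}\frac{\|f_i\|_\infty}{w_i},
\qquad
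\|f\|_{\infty,w,\Lp(\eta)}:=\max_{i\in N}\frac{\|f_i\|_{\Lp(\eta_i)}}{w_i}.
\end{equation}

\section{Regularity of optimal response function}\label{se:response}

We begin with the part of \cite[Assumption 3.1]{SuXu} that the proof needs.

\begin{assumption}\label{ass:basic}
For $i\in N$, (a) $u_i$ is continuous on $\A\times\Theta$ and differentiable in $a_i$; (b) $\eta_i(S\mid\cdot)$ is measurable for each Borel set $S\subset\Theta_{-i}$.
\end{assumption}

For a bounded measurable function $h:\Theta_{-i}\to\R$, write
\[
E_ih(\theta_i):=\int_{\Theta_{-i}}h(\theta_{-i})\,d\eta_i(\theta_{-i}\mid\theta_i).
\]
Beliefs are \emph{setwise continuous} if $\eta_i(S\mid\cdot)$ is continuous for all $i$ and all Borel $S$. They are \emph{weakly continuous} if $E_ih$ is continuous for all $i$ and all continuous $h$. We record two standard facts.

\begin{lemma}\label{lem:E}
Let Assumption~\ref{ass:basic}(b) hold and let $h$ be bounded and measurable.
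\begin{itemize}
\item[(i)] $E_ih$ is measurable, and it is continuous if beliefs are setwise continuous. In particular, setwise continuity implies weak continuity.
\item[(ii)] $\|E_ih\|_\infty\le\|h\|_\infty$. If $h$ depends only on $\theta_j$, $j\ne i$, then $\|E_ih\|_{\Lp(\eta_i)}\le\|h\|_{\Lp(\eta_j)}$ for $p\in[1,\infty]$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
The supremum bound is immediate. Part (i) holds for simple functions by linearity, and then for $h$ by uniform approximation. For $p<\infty$, Jensen's inequality gives $\int|E_ih|^p\,d\eta_i\le\int E_i(|h|^p)\,d\eta_i=\int|h|^p\,d\eta_j$. Taking $p$-th roots and letting $p\to\infty$ covers the remaining case.
\hfill$\square$

\subsection{Dependence on rivals' strategies}

The next condition is \cite[Assumption 3.2]{SuXu}.

\begin{assumption}\label{ass:concave}
For $i\in N$, there are constants $\sigma_i>0$ and $\tau_{ij}\ge0$, $j\ne i$, such that for all $a,b\in\A$ and $\theta\in\Theta$,
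\begin{align}
\big(\nabla_{a_i}u_i(a_i,a_{-i},\theta)-\nabla_{a_i}u_i(b_i,a_{-i},\theta)\big)^\top(b_i-a_i)&\ge\sigma_i\|b_i-a_i\|^2,\label{eq:own}\\
\|\nabla_{a_i}u_i(b_i,a_{-i},\theta)-\nabla_{a_i}u_i(b_i,b_{-i},\theta)\|&\le\sum_{j\ne i}\tau_{ij}\|a_j-b_j\|.\label{eq:cross}
\end{align}
\end{assumption}

The \emph{cross-effect matrix} $M$ has entries $M_{ii}:=0$ and $M_{ij}:=\tau_{ij}/\sigma_i$ for $j\ne i$.

\begin{proposition}[Comparison of two optimal actions]\label{prop:rival}
Let Assumptions~\ref{ass:basic}--\ref{ass:concave} hold. Let $f,g\in\F$ and put $\delta_j(\theta_j):=\|f_j(\theta_j)-g_j(\theta_j)\|$. If $x$ maximizes $\phi_i(\cdot,f_{-i},\theta_i)$ and $y$ maximizes $\phi_i(\cdot,g_{-i},\theta_i)$ over $\A_i$, then
\begin{equation}\label{eq:pointwise}
\|x-y\|\le\sum_{j\ne i}M_{ij}\,E_i\delta_j(\theta_i).
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Let $v:=y-x$, which we may assume is nonzero, and let $L(\theta_{-i}):=\sum_{j\ne i}\tau_{ij}\delta_j(\theta_j)$. For fixed $\theta_{-i}$ and $0\le s<\frac12$, set
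\[
H(s):=u_i\big(x+sv,f_{-i}(\theta_{-i}),\theta\big)+u_i\big(y-sv,g_{-i}(\theta_{-i}),\theta\big).
\]
The two actions of player $i$ lie in $\A_i$ and differ by $(1-2s)v$. Hence \eqref{eq:own} and \eqref{eq:cross}, applied to the two action profiles in $H(s)$, give $H'(s)\ge\sigma_i(1-2s)\|v\|^2-L\|v\|$. By the mean value theorem,
\begin{equation}\label{eq:gain}
H(s)-H(0)\ge s\|v\|\big(\sigma_i(1-2s)\|v\|-L\big).
\end{equation}
Integrate with respect to $\eta_i(\cdot\mid\theta_i)$. The left side has nonpositive integral because $x$ and $y$ are maximizers. Thus $\sigma_i(1-2s)\|v\|\le E_iL(\theta_i)$ for $0<s<\frac12$, and we let $s\downarrow0$.
\hfill$\square$

\medskip
Since $u_i$ is uniformly continuous, $\phi_i(\cdot,f_{-i},\theta_i)$ is continuous and attains its maximum on $\A_i$. Taking $g=f$ in \eqref{eq:pointwise} shows that the maximizer is unique. We denote it by $\Psi_i(f)(\theta_i)$ and call $\Psi:=(\Psi_1,\dots,\Psi_n)$ the \emph{optimal response operator}. The BNEs are exactly its fixed points in $\F$.

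\subsection{Dependence on own type}

\begin{proposition}[Measurability and continuity]\label{prop:type}
Let Assumptions~\ref{ass:basic}--\ref{ass:concave} hold. Then $\Psi(\F)\subset\F$. If beliefs are weakly continuous, then also $\Psi(\C)\subset\C$.
\end{proposition}

\noindent\textbf{Proof.}
We prove both claims at once, with the second in parentheses. Fix $i$ and $f\in\F$ (resp.\ $f\in\C$). For a non-empty closed set $K\subset\A_i$, let $m_K(\theta_i):=\max_{a_i\in K}\phi_i(a_i,f_{-i},\theta_i)$. By uniqueness of the maximizer,
\[
\{\theta_i:\Psi_i(f)(\theta_i)\in K\}=\{\theta_i:m_K(\theta_i)=m_{\A_i}(\theta_i)\}.
\]
It therefore suffices to show that every $m_K$ is measurable (resp.\ continuous), for then the preimage under $\Psi_i(f)$ of every closed set is Borel (resp.\ closed).

We show this for an arbitrary continuous $u_i$, concave or not. Changing $u_i$ by at most $\epsilon$ everywhere changes $m_K$ by at most $\epsilon$ everywhere. So by the Weierstrass approximation theorem we may assume that $u_i$ is a polynomial, say $u_i=\sum_{k=1}^rP_k(a_i)Q_k(\theta_i)R_k(a_{-i},\theta_{-i})$ with polynomial factors. Then
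\[
m_K(\theta_i)=\max_{a_i\in K}\sum_{k=1}^rc_k(\theta_i)P_k(a_i),
\qquad
c_k:=Q_k\,E_i\big[R_k(f_{-i}(\cdot),\cdot)\big].
\]
Each $c_k$ is measurable by Lemma~\ref{lem:E}(i) (resp.\ continuous by weak continuity). As the $P_k$ are bounded on $K$, the maximum is a Lipschitz function of $(c_1,\dots,c_r)$, and the claim follows.
\hfill$\square$

\section{Existence and uniqueness}\label{se:main}

\subsection{Measurable and continuous BNE}

We can now state and prove the main theorem.

\begin{theorem}[Existence and uniqueness of BNE]\label{thm:main}
Let Assumptions~\ref{ass:basic}--\ref{ass:concave} hold. Suppose that for some vector $w$ of positive weights, with $D:=\mathrm{diag}(w)$,
\begin{equation}\label{eq:alpha}
\alpha:=\|D^{-1}MD\|_\infty=\max_{i\in N}\frac1{w_i}\sum_{j}M_{ij}w_j<1.
\end{equation}
\begin{itemize}
\item[(i)] For every $p\in[1,\infty]$, $\Psi$ is an $\alpha$-contraction on $(\F,\|\cdot\|_{\infty,w,\Lp(\eta)})$. A BNE $f^*$ exists, and every almost everywhere BNE $g$ satisfies $g_i=f_i^*$ $\eta_i$-a.e.\ for all $i\in N$.
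\item[(ii)] $\Psi$ is an $\alpha$-contraction on $(\F,\|\cdot\|_{\infty,w})$, and every BNE equals $f^*$ at every point of $\Theta$.
\item[(iii)] If beliefs are weakly continuous, in particular if they are setwise continuous, then $f^*$ is continuous.
\end{itemize}
\end{theorem}

The hypotheses of \cite[Theorem 4.1]{SuXu} imply those above, and each part of that theorem is contained in the corresponding part of this one.

\medskip
\noindent\textbf{Proof.}
\underline{Parts (i) and (ii)}. By Proposition~\ref{prop:type}, $\Psi$ maps $\F$ to itself. Let $d$ be the distance given by any one of the norms in \eqref{eq:norms}, and let $|\cdot|_i$ be the corresponding norm $\|\cdot\|_\infty$ or $\|\cdot\|_{\Lp(\eta_i)}$. By \eqref{eq:pointwise}, the triangle inequality and Lemma~\ref{lem:E}(ii),
\begin{equation}\label{eq:contract}
|\Psi_i(f)-\Psi_i(g)|_i\le\sum_{j\ne i}M_{ij}|f_j-g_j|_j\le\alpha w_i\,d(f,g).
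\end{equation}
This proves all the contraction claims. The space $(\F,\|\cdot\|_{\infty,w})$ is complete, since the sets $\A_i$ are closed and uniform limits of measurable maps are measurable. Banach's theorem gives a unique fixed point $f^*\in\F$. If $g$ is an almost everywhere BNE, then $g=\Psi(g)$ almost everywhere. In any of the $\Lp$ distances we then have $d(g,f^*)=d(\Psi(g),\Psi(f^*))\le\alpha\,d(g,f^*)$, so $d(g,f^*)=0$.

\underline{Part (iii)}. The iterates under $\Psi$ of a constant profile are continuous by Proposition~\ref{prop:type}, and they converge uniformly to $f^*$.
\hfill$\square$

\begin{remark}[Comparison of the proofs]\rm
Inequality \eqref{eq:pointwise} is \cite[(3.10)]{SuXu}, and the passage from it to \eqref{eq:contract} is the one made there. The other steps compare as follows.
\begin{center}\small
\begin{tabular}{p{0.17\textwidth}p{0.44\textwidth}p{0.28\textwidth}}
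\toprule
Step & Su and Xu~\cite{SuXu} & This paper\\
\midrule
Inequality \eqref{eq:pointwise} & Differentiation under the integral, normal cone optimality condition, stability of variational inequalities & Mean value theorem on one segment\\[3pt]
Measurability & Measurability of parametric integrals, measurable maximum theorem & Reduction to a polynomial\\[3pt]
Continuity & Joint continuity of $\phi_i$ (imported), Berge's theorem & The same reduction\\[3pt]
Fixed point & Banach's theorem in $\Lp$ and in the supremum norm & Banach's theorem in the supremum norm only\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

The next example satisfies our hypotheses but violates both of the conditions that we have relaxed.

\begin{example}\label{ex}\rm
Take $n=2$ and $\A_i=\Theta_i=[0,1]$. Let $\eta$ be the average of the uniform distributions on the square and on its diagonal, so that $\eta_i(\cdot\mid\theta_i)$ is the average of Lebesgue measure and the point mass at $\theta_i$. These beliefs are weakly continuous. They are not setwise continuous, because $\eta_i([0,\frac12]\mid\cdot)$ jumps at $\frac12$. Let
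\[
u_1=-\tfrac12a_1^2-\theta_2\exp(-a_1/\theta_2^2),\qquad u_2=-\tfrac12(a_2-a_1)^2,
\]
where the second term of $u_1$ is $0$ at $\theta_2=0$. Assumptions~\ref{ass:basic}--\ref{ass:concave} hold with $\sigma_1=\sigma_2=\tau_{21}=1$ and $\tau_{12}=0$, and $w=(1,2)$ gives $\alpha=\frac12$. Hence there is a unique BNE, and it is continuous. However, at $a_1=0$ the marginal utility of player 1 is $1/\theta_2$ for $\theta_2>0$. This is not integrable, so the local integrable bound on $\nabla_{a_1}u_1$ required by \cite[Assumption 3.1(b)]{SuXu} does not exist.
\end{example}

\begin{remark}\rm
No weaker condition on beliefs alone can give Part (iii) for all games covered by the theorem. Given a continuous $h:\Theta_{-i}\to\R$, let all action spaces be a compact interval containing its range. Take $u_i=-\frac12(a_i-h(\theta_{-i}))^2$ and $u_j=-\frac12a_j^2$ for $j\ne i$. Then $M=0$ and $f_i^*=E_ih$, so continuity of $f^*$ in all these games forces weak continuity.
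\end{remark}

\subsection{Lipschitz continuous BNE}

The proof of the main theorem is now complete. We add that inequality \eqref{eq:gain} also gives \cite[Theorem 4.2]{SuXu}. The extra hypothesis is \cite[Assumption 3.3]{SuXu}, with its total variation condition written in terms of $E_i$.

\begin{assumption}\label{ass:lip}
For $i\in N$, there are finite constants $G_i,\overline\nu_i,\gamma_i$ and a measurable function $\nu_i:\Theta_{-i}\to[0,\infty)$ such that, for all $a\in\A$, $t,t'\in\Theta_i$ and $\theta_{-i}\in\Theta_{-i}$:
\begin{itemize}
\item[(a)] $\|\nabla_{a_i}u_i(a,t,\theta_{-i})\|\le G_i$;
\item[(b)] $\|\nabla_{a_i}u_i(a,t,\theta_{-i})-\nabla_{a_i}u_i(a,t',\theta_{-i})\|\le\nu_i(\theta_{-i})\|t-t'\|$ and $\int\nu_i\,d\eta_i(\cdot\mid t)\le\overline\nu_i$;
\item[(c)] $|E_ih(t)-E_ih(t')|\le2\gamma_i\|h\|_\infty\|t-t'\|$ for all bounded measurable $h$.
\end{itemize}
\end{assumption}

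\begin{theorem}[Lipschitz BNE]\label{thm:lip}
Let Assumptions~\ref{ass:basic}, \ref{ass:concave} and~\ref{ass:lip} hold, and put $\kappa_i:=\overline\nu_i+2\gamma_iG_i$.
\begin{itemize}
\item[(i)] A BNE exists, and in every BNE player $i$'s strategy is $(\kappa_i/\sigma_i)$-Lipschitz.
\item[(ii)] If the spectral radius of $M$ is less than one, then the BNE is unique.
\end{itemize}
\end{theorem}

Only the derivation of the Lipschitz bound differs from~\cite{SuXu}. The use of Schauder's theorem and the choice of weights follow that paper.

\medskip
\noindent\textbf{Proof.}
\underline{Part (i)}. Fix $f\in\F$, $t,t'\in\Theta_i$ and $0<s<\frac12$. Let $x:=\Psi_i(f)(t)$, $y:=\Psi_i(f)(t')$, $v:=y-x$ and
\[
\Delta_{\theta_i}(\theta_{-i}):=u_i\big(y-sv,f_{-i}(\theta_{-i}),\theta\big)-u_i\big(y,f_{-i}(\theta_{-i}),\theta\big).
\]
By the mean value theorem, $|\Delta_{t'}|\le s\|v\|G_i$ and $|\Delta_t-\Delta_{t'}|\le s\|v\|\,\nu_i\|t-t'\|$. The derivation of \eqref{eq:gain} did not use optimality, so we may apply it with $g=f$ and $\theta_i=t$. Integrating, and using the optimality first of $x$ and then of $y$, we get
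\[
s\sigma_i(1-2s)\|v\|^2\le E_i\Delta_t(t)\le E_i\Delta_t(t)-E_i\Delta_{t'}(t')\le s\|v\|\,\kappa_i\|t-t'\|,
\]
where the last step adds and subtracts $E_i\Delta_{t'}(t)$. Dividing by $s$ and letting $s\downarrow0$ shows that $\Psi_i(f)$ is $(\kappa_i/\sigma_i)$-Lipschitz. The profiles with these Lipschitz bounds form a non-empty convex set, which is compact in the supremum norm by the Arzel\`a--Ascoli theorem. This set contains $\Psi(\F)$, and $\Psi$ is continuous by the first inequality in \eqref{eq:contract}, which does not need $\alpha<1$. Schauder's theorem gives a fixed point.

\underline{Part (ii)}. The vector $w:=\sum_{k\ge0}M^k\mathbf 1$ is positive and satisfies $Mw=w-\mathbf 1$. Hence \eqref{eq:alpha} holds and Theorem~\ref{thm:main} applies.
\hfill$\square$

\section{Concluding Remarks}\label{se:end}

We have derived the contraction theorem of Su and Xu from one computation along a segment and one polynomial approximation, followed by a single application of Banach's theorem. Strong concavity and the condition \eqref{eq:alpha} are unchanged, while the hypotheses on integrability and on beliefs are weaker. Compactness is used for the existence of maximizers and for the uniform approximation, so the argument as written does not cover unbounded type or action spaces. We have not revisited the results of~\cite{SuXu} on monotone equilibria or on perturbations of the prior.

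\appendix
\section{Appendix}

Beyond basic calculus and integration, the proof of Theorem~\ref{thm:main} uses only the following two results.

\begin{lemma}[Weierstrass approximation theorem {\cite[Theorem 7.32]{Rudin}}]
A continuous real function on a compact subset of $\R^m$ is a uniform limit of polynomials.
\end{lemma}

\begin{lemma}[Banach's fixed-point theorem {\cite[Theorem 3.2]{SL}}]
A self-map of a non-empty complete metric space with Lipschitz constant less than one has exactly one fixed point, and its iterates converge to that point from any starting point.
\end{lemma}

Theorem~\ref{thm:lip}(i), which has no contraction hypothesis, uses two more results; see~\cite{Zeidler}. The Arzel\`a--Ascoli theorem states that a uniformly bounded equicontinuous family of maps from a compact metric space to $\R^m$ is relatively compact in the supremum norm. Schauder's theorem states that a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point.

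\end{document}
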